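\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\def\md{\mathbf{d}}
\def\mz{\mathbf{z}}
\def\e{\epsilon}
\def\Prob{\mathbb{P}}
\def\Ex{\mathbb{E}}
\DeclareMathOperator{\h}{h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{From Approximate to Pure Differential Privacy on Databases with Independent Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a product distribution on databases with $n$ rows over a finite alphabet. We show that every $(\e,\delta)$-differentially private mechanism is within expected total variation distance $2n\delta$ of a mechanism that is $(4\e,0)$-differentially private on all databases. The bound involves neither the number of categories nor the number of outputs, and the hypothesis need only hold on average over neighbouring pairs. Consequently, if a mechanism can be sampled and its probabilities evaluated, $O(n/\alpha)$ random checks distinguish $\e$-private mechanisms from those at distance more than $\alpha$ from $4\e$-privacy. This number is optimal for fixed $\e>0$ and small $\alpha$. The level $2\e$ is attainable with error $2n\sqrt{\delta}$, and for the averaged hypothesis over general alphabets the factor two cannot be reduced. The new mechanism depends on the distribution and need not be efficiently computable.
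\end{abstract}

\maketitle

\section{Introduction}

A data holder who adopts differential privacy \cite{DMNS06} makes a promise about every pair of databases that differ in one row. The strength of this promise explains its popularity, but it leaves two basic difficulties.

The first is verification. The definition consists of one inequality for each neighbouring pair and each set of outputs. Holohan, Leith and Mason \cite{HLM} asked how many of these inequalities really have to be checked. Their \emph{sufficient sets} cut down the sets of outputs, in some cases to one for each pair. The pairs themselves remain, and there are exponentially many of them.

The second is the meaning of $\delta$. Pure privacy ($\delta=0$) controls databases at any distance from one another. Approximate privacy ($\delta>0$) is often much easier to achieve, but along a chain of $k$ neighbours its error term grows like $\delta e^{k\e}$. General methods of removing $\delta$ by post-processing need it to be exponentially small in the dimension of the output.

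Our aim is to show that one theorem addresses both difficulties when the rows are independent. Suppose that the privacy inequalities hold up to an error $\delta$ \emph{on average} over neighbouring pairs. Then the mechanism can be repaired so that all of them hold exactly, with $\delta=0$ and with $\e$ multiplied by a constant. The repaired mechanism reads the same $n$ rows, and on a random database its response differs from the original one with probability at most $2n\delta$. Its accuracy depends on the distribution of the data, but its privacy does not.

Definitions are given in Section~\ref{sc:prelim}. In Section~\ref{sc:repair} we prove the main result, Theorem~\ref{th:main}. It gives privacy level $4\e$ with error $2n\delta$, and level $2\e$ with error $2n\sqrt\delta$, or $2n\delta$ for binary data. Theorem~\ref{th:dep} allows weakly dependent rows. Theorem~\ref{th:unknown} treats $(\e,\delta)$-private mechanisms on rows sampled independently from an unknown distribution in which no category is too rare.

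Section~\ref{sc:checks} contains applications, for product distributions. Theorem~\ref{th:test} shows that $O(n/\alpha)$ random checks, each involving one pair and one output, test whether a mechanism is $\e$-private or is at distance more than $\alpha$ from $4\e$-privacy. We also obtain a packing inequality for approximate privacy with no term $\delta e^{k\e}$, and a max-information bound that is linear in $\delta$.

Section~\ref{sc:opt} concerns optimality. Under the averaged hypothesis, and with alphabets that may grow with $n$, no factor below two is possible (Theorem~\ref{th:two}). For fixed $\e>0$ and small $\alpha$, every test needs $\Omega(n/\alpha)$ queries (Theorem~\ref{th:lower}). We also show that the order $n\delta$ is correct and that some condition on the distribution is necessary. Section~\ref{sc:conc} concludes.

\subsection{Related work}

Gaboardi, Nissim and Purser \cite{GNP20} showed that exact verification of pure privacy for loop-free programs is $\mathrm{coNP}^{\#\mathrm P}$-complete. Gilbert and McMillan \cite{GM18} proved lower bounds for tests that see only samples. The closest test to ours is that of Dixit, Jha, Raskhodnikova and Thakurta \cite{DJRT13}, which also uses a product distribution and access to probabilities. It runs a Lipschitz test for every output, so its cost grows with the number of outputs, which is exponential in $n$ for a sanitisation. Its conclusion is also different: the mechanism itself is private outside a small set of databases. Privacy on random pairs was proposed as a definition in \cite{HRW13}.

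Bun, Nelson and Stemmer \cite{BNS18} showed how to remove $\delta$ from mechanisms that randomise each row separately. For general mechanisms, the post-processing methods of \cite{BGMZ22,LWMW25} need $\log(1/\delta)$ to be at least of the order of the output dimension, or of the logarithm of the number of outputs. The reductions of \cite{BGH23,BPP25} strengthen weak privacy guarantees for statistical tasks without knowledge of the distribution, but they use polynomially more rows and end with $\delta>0$. The extension theorem of Borgs, Chayes, Smith and Zadik \cite{BCSZ18} starts from pure privacy at all distances within a set of databases, whereas we assume only an approximate inequality between neighbours. McGregor et al.\ \cite{MMPRTV10} and Rogers et al.\ \cite{RRST16} transferred particular consequences of pure privacy to approximate privacy under product distributions, by controlling each row given the earlier rows. Producing a private mechanism requires control of each row given all the others.

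Repairing a function one coordinate at a time is a standard plan in property testing \cite{GGLRS00,JR13,BRY14}, and we follow it. Our contribution is a repair operator that respects ratios and total mass, so that its cost can be summed over the outputs. Its contraction property is an instance of an observation of Crandall and Tartar \cite{CT80}. The final normalisation is that of the exponential mechanism \cite{MT07}.

\section{Preliminaries}\label{sc:prelim}

\subsection{Database model}

Let $D$ be a set of $m+1\ge2$ categories. A database is a vector $\md=(d_1,\dots,d_n)\in D^n$. We write $\h$ for Hamming distance, and $\md\sim\md'$ if $\h(\md,\md')=1$. An \emph{$i$-line} is a set of $m+1$ databases that agree outside row $i$. We identify it with $D$.

Throughout, $\mu$ is a distribution on $D^n$ that is either a product $\mu_1\otimes\dots\otimes\mu_n$ or strictly positive. Each $i$-line carries the conditional distribution of row $i$, which in the product case we take to be $\mu_i$ on every $i$-line. If $\md$ is drawn from $\mu$, then $\md^{(i)}$ is obtained by redrawing row $i$ from this conditional distribution. For a function $f$ on $D^n$ we put $\|f\|=\Ex_\mu|f|$. We write $t_+=\max\{t,0\}$.

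\subsection{Response mechanism}

A response mechanism is a family $\{X_\md\mid\md\in D^n\}$ of random variables with values in a finite set $E$. The case $E=D^n$ is that of a sanitisation. We identify the mechanism with its probabilities $p(y\mid\md)=\Prob(X_\md=y)$, and write $p_y$ for the function $\md\mapsto p(y\mid\md)$.

\begin{definition}[Distance]
The distance between mechanisms $p$ and $p'$ is
$$\dist_\mu(p,p')=\Ex_\mu\TV\big(p(\cdot\mid\md),p'(\cdot\mid\md)\big)=\frac12\sum_{y\in E}\|p_y-p'_y\|.$$
\end{definition}

This is the total variation distance between the two joint distributions of database and response. It bounds the change in the expectation of any loss with values in $[0,1]$.

\subsection{Differential privacy}

\begin{definition}[Differential privacy]
Let $\e,\delta\ge0$. A mechanism $p$ is \emph{$(\e,\delta)$-private} if
\begin{equation}\label{eq:dp}
p(A\mid\md)\le e^\e p(A\mid\md')+\delta
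\end{equation}
for all $\md\sim\md'$ and all $A\subseteq E$. It is \emph{$\e$-private} if this holds with $\delta=0$. We write $\dist_\mu(p,\e)$ for the least distance from $p$ to an $\e$-private mechanism.
\end{definition}

For a given pair, the hardest set in (\ref{eq:dp}) is
$$S_{\md,\md'}=\{y\in E\mid p(y\mid\md)>e^\e p(y\mid\md')\},$$
a subset of the set of the same name in \cite{HLM}. The least admissible $\delta$ for the pair is therefore $\sum_y(p_y(\md)-e^\e p_y(\md'))_+$.

\begin{definition}[Average violation]
Given $p$, $\mu$ and $\e$, put
$$\delta_i=\Ex\sum_{y\in E}\big(p_y(\md)-e^\e p_y(\md^{(i)})\big)_+,\qquad \Delta=\sum_{i=1}^n\delta_i.$$
\end{definition}

\textbf{Note:} If $p$ is $(\e,\delta)$-private then $\delta_i\le\delta$ and $\Delta\le n\delta$ for every $\mu$. A small $\Delta$ is a weaker requirement, since it permits arbitrary behaviour on rare databases.

\begin{example}[Categorical data I]\label{eg:rr}
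The optimal product sanitisation of \cite{HLM} changes each row, independently, to each of the other $m$ categories with probability $(1-\delta)/(e^\e+m)$, where $\delta<1$. It is $(\e,\delta)$-private, and $\delta_i=\delta m/(m+1)$ for uniform $\mu$. The least $\e'$ for which it is $\e'$-private is $\ln\frac{e^\e+m\delta}{1-\delta}$, which is unbounded in $m$ when $\delta>0$.
\end{example}

\section{Repairing a response mechanism}\label{sc:repair}

Let $\lambda\ge1$. Call a function $f:D^n\to[0,\infty)$ \emph{flat in row $i$} if $f(\md)\le\lambda f(\md')$ whenever $\md$ and $\md'$ lie on the same $i$-line, and \emph{flat} if it is flat in every row. We will replace each $p_y$ by a nearby flat function and then normalise. The difficulty is to flatten one row without disturbing the others.

\subsection{A single row}

In this subsection, expectations are taken under a distribution $\pi$ on $D$. For $f:D\to[0,\infty)$ and $c\ge0$, let $[f]_c=\min\{\max\{f,c\},\lambda c\}$ and
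$$\psi_f(c)=\Ex\big([f]_c-f\big)=\Ex(c-f)_+-\Ex(f-\lambda c)_+.$$
The function $\psi_f$ is continuous and nondecreasing, and $\psi_f(0)\le0\le\psi_f(\Ex f)$. It therefore has a smallest zero $c(f)\in[0,\Ex f]$.

\begin{definition}[Balanced clipping]
The \emph{balanced clipping} of $f$ is $Tf=[f]_{c(f)}$.
\end{definition}

Thus $T$ forces $f$ into a window of ratio $\lambda$, placed so that the mass removed at the top equals the mass added at the bottom. With $c=c(f)$, we denote this mass by
\begin{equation}\label{eq:r}
r=\Ex(f-\lambda c)_+=\Ex(c-f)_+=\tfrac12\Ex|Tf-f|.
\end{equation}

\begin{lemma}[Properties of clipping]\label{lm:prop}
Let $f,f':D\to[0,\infty)$ and $t>0$. Then:
\begin{enumerate}
\item[(a)] $\Ex Tf=\Ex f$, and $Tf(a)\le\lambda Tf(b)$ for all $a,b\in D$;
\item[(b)] $T(tf)=tTf$, and $f\le f'$ implies $Tf\le Tf'$;
\item[(c)] $\Ex|Tf-Tf'|\le\Ex|f-f'|$.
\end{enumerate}
\end{lemma}

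\begin{proof}
Part (a) holds by construction. Since $\psi_{tf}(tc)=t\psi_f(c)$, we have $c(tf)=tc(f)$ and $T(tf)=tTf$. If $f\le f'$ then $\psi_f\ge\psi_{f'}$, so $\psi_f(c(f'))\ge0$ and hence $c(f)\le c(f')$. As $[f]_c$ is nondecreasing in both $f$ and $c$, this proves (b).

By (b), $(Tf-Tf')_+\le T(\max\{f,f'\})-Tf'$. By (a), the right-hand side has mean $\Ex(f-f')_+$. Adding the same inequality with $f$ and $f'$ exchanged gives (c).
\end{proof}

We next bound the mass moved in terms of the violation on a random pair.

\begin{lemma}[Cost of clipping]\label{lm:cost}
Let $v=\Ex(f(a)-e^\e f(b))_+$, where $a$ and $b$ are drawn independently from $\pi$.
\begin{enumerate}
\item[(a)] If $\lambda=e^{2\e}$ then $r\le v$.
\item[(b)] If $\lambda=e^\e$ then $r\le\sqrt{v\,\Ex f}$. If also $|D|=2$ then $r\le v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $c=c(f)$ and $\bar f=\Ex f$.

(a) Jensen's inequality, applied in $b$ and in $a$ respectively, gives
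$$v\ge\Ex(f-e^\e\bar f)_+,\qquad v\ge\Ex(\bar f-e^\e f)_+.$$
If $\bar f\le e^\e c$, the first bound is at least $\Ex(f-\lambda c)_+=r$. Otherwise the second is at least $e^\e\Ex(c-f)_+\ge r$.

(b) We may assume $r>0$, so that the disjoint sets $U=\{f>\lambda c\}$ and $L=\{f<c\}$ are nonempty. For $a\in U$ and $b\in L$,
$$f(a)-\lambda f(b)=(f(a)-\lambda c)+\lambda(c-f(b)).$$
Hence $v\ge r\pi(L)+\lambda r\pi(U)$. Also $r\le c\,\pi(L)\le\bar f\pi(L)$, so $r^2\le v\bar f$. If $|D|=2$ then $\pi(L)+\pi(U)=1$, so $v\ge r$.
\end{proof}

\subsection{Independent rows}

For $f:D^n\to[0,\infty)$, let $T_if$ be obtained by balanced clipping on every $i$-line, using the distribution carried by that line. By Lemma~\ref{lm:prop}, $T_if$ is flat in row $i$ and has the same mean as $f$, and $\|T_if-T_if'\|\le\|f-f'\|$. Put
$$v_i(f)=\Ex\big(f(\md)-e^\e f(\md^{(i)})\big)_+.$$
Averaging Lemma~\ref{lm:cost} over the $i$-lines, with the Cauchy--Schwarz inequality in the second case, gives
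\begin{equation}\label{eq:cost}
\|T_if-f\|\le
\begin{cases}
2v_i(f)&\text{if }\lambda=e^{2\e},\text{ or if }\lambda=e^\e\text{ and }|D|=2,\\
2\sqrt{v_i(f)\,\Ex f}&\text{if }\lambda=e^\e.
\end{cases}
\end{equation}
None of this requires independence, which enters in the next step.

\begin{proposition}[Flattening]\label{pr:flat}
Let $\mu$ be a product distribution. Then $g=T_n\cdots T_1f$ is flat, $\Ex g=\Ex f$, and
$$\|g-f\|\le\sum_{i=1}^n\|T_if-f\|.$$
\end{proposition}

\begin{proof}
Suppose that a function is flat in row $j\ne i$. Let $f_1$ and $f_2$ be its restrictions to two $i$-lines that differ only in row $j$, so that $f_1\le\lambda f_2$. Both lines carry $\mu_i$, so the same operator $T$ acts on both, and Lemma~\ref{lm:prop}(b) gives $Tf_1\le\lambda Tf_2$. Thus $T_i$ preserves flatness in row $j$. It follows that $g$ is flat, and each step preserves the mean.

Let $g_0=f$ and $g_i=T_ig_{i-1}$. Then
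$$\|g_i-f\|\le\|T_ig_{i-1}-T_if\|+\|T_if-f\|\le\|g_{i-1}-f\|+\|T_if-f\|,$$
and the bound follows by induction.
\end{proof}

We can now prove the main result.

\begin{theorem}[Repair]\label{th:main}
Let $\mu$ be a product distribution, $p$ any mechanism and $\e\ge0$. Then
$$\dist_\mu(p,4\e)\le2\Delta,\qquad\dist_\mu(p,2\e)\le2\sum_{i=1}^n\sqrt{\delta_i},$$
and if $|D|=2$ then $\dist_\mu(p,2\e)\le2\Delta$. For an $(\e,\delta)$-private mechanism these bounds are at most $2n\delta$, $2n\sqrt\delta$ and $2n\delta$ respectively.
\end{theorem}

\begin{proof}
Take $\lambda=e^{2\e}$ for the first bound and $\lambda=e^\e$ for the others. Let $g_y$ be the flat function that Proposition~\ref{pr:flat} assigns to $p_y$. We have $\sum_yv_i(p_y)=\delta_i$ and $\sum_y\Ex p_y=1$. Summing (\ref{eq:cost}) over $i$ and $y$ gives
\begin{equation}\label{eq:g}
\sum_y\|g_y-p_y\|\le2\Delta
\end{equation}
in the first and third cases. In the second, the Cauchy--Schwarz inequality gives (\ref{eq:g}) with $2\sum_i\sqrt{\delta_i}$ on the right.

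Let $C_\md=\sum_yg_y(\md)$. This function of $\md$ is flat and has mean $1$, so it is positive everywhere. Define
$$p'(y\mid\md)=C_\md^{-1}g_y(\md).$$
Each factor changes by a ratio of at most $\lambda$ between neighbours, so $p'$ is $(2\ln\lambda)$-private.

It remains to compare $p'$ with $p$. If $C_\md\le1$ then $p'_y(\md)\ge g_y(\md)$, and the total variation distance at $\md$ is at most $\sum_y(p_y(\md)-g_y(\md))_+$. If $C_\md>1$ then $p'_y(\md)\le g_y(\md)$, and it is at most $\sum_y(g_y(\md)-p_y(\md))_+$. In both cases
\begin{equation}\label{eq:norm}
\TV\big(p(\cdot\mid\md),p'(\cdot\mid\md)\big)\le\sum_y|g_y(\md)-p_y(\md)|.
\end{equation}
Taking expectations completes the proof.
\end{proof}

The repaired mechanism is an exponential mechanism with utility $\ln g_y(\md)$. As in \cite{HLM}, a factor of two is saved when $C_\md$ is constant. This happens for additive noise, where the conclusion holds at every database.

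\begin{corollary}[Fixed $C_\md$]
Let $D$ be an abelian group, and let $X_\md=\md+N$ be $(\e,\delta)$-private, where the noise $N$ has a fixed distribution on $D^n$. There is a noise $N'$ with $\TV(N,N')\le n\delta$ such that $\md+N'$ is $2\e$-private, and $\e$-private if $|D|=2$.
\end{corollary}

\begin{proof}
Let $\mu$ be uniform and let $f$ be the density of $N$ with respect to $\mu$. Redrawing row $i$ adds an independent uniform shift to it. For each fixed shift the violation is at most $\delta$, so $v_i(f)\le\delta$. By (\ref{eq:cost}) and Proposition~\ref{pr:flat}, there is a flat density $g$ with $\|g-f\|\le2n\delta$, where $\lambda=e^{2\e}$, or $\lambda=e^\e$ if $|D|=2$. Let $N'$ have density $g$.
\end{proof}

\subsection{Weakly dependent rows}

Now let $\mu$ be strictly positive. For $i\ne j$ define $\theta_{ij}\ge0$ by
$$1+\theta_{ij}=\max\frac{\mu(a,b,\mz)\,\mu(a',b',\mz)}{\mu(a,b',\mz)\,\mu(a',b,\mz)},$$
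where $a,a'$ range over the values of row $i$, $b,b'$ over those of row $j$, and $\mz$ over those of the remaining rows. Put $\theta=\max_i\sum_{j\ne i}\theta_{ij}$. Product distributions have $\theta=0$, and an Ising model with couplings $J_{ij}$ has $\theta_{ij}=e^{4|J_{ij}|}-1$.

Clipping one row can now damage another. For small $\theta$ the damage is less than the gain, and nothing further is lost in the privacy level.

\begin{theorem}[Weak dependence]\label{th:dep}
If $\mu$ is strictly positive and $\theta<1/2$, then the three bounds of Theorem~\ref{th:main} hold with their right-hand sides multiplied by $2/(1-2\theta)$.
\end{theorem}

\begin{proof}
We first compare the clippings $T$ and $\tilde T$ under positive distributions $\pi$ and $\tilde\pi$ on $D$. Suppose that $s\le\pi/\tilde\pi\le(1+\gamma)s$ for some $s>0$. We claim that
\begin{equation}\label{eq:compare}
\Ex_\pi|\tilde Tf-Tf|\le\frac\gamma2\,\Ex_\pi|Tf-f|.
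\end{equation}
Let $c$ and $\tilde c$ be the two clipping levels, and put $A=\Ex_\pi(\tilde c-f)_+$ and $B=\Ex_\pi(f-\lambda\tilde c)_+$. The corresponding expectations under $\tilde\pi$ are equal, so $|A-B|\le\gamma\min\{A,B\}$. The function $\tilde Tf-Tf$ has constant sign, so the left-hand side of (\ref{eq:compare}) equals $|A-B|$. Finally, with $r$ as in (\ref{eq:r}), we have $B\le r$ if $\tilde c\ge c$ and $A\le r$ otherwise. This proves the claim.

For $f:D^n\to[0,\infty)$, let $\rho_j(f)$ be the least value of $\|f-f'\|$ over functions $f'$ that are flat in row $j$. The operator $T_j$ fixes every such $f'$, because on each $j$-line its clipping level is at most $\min f'$, so that $r=0$. By contraction,
\begin{equation}\label{eq:rho}
\rho_j(f)\le\|T_jf-f\|\le2\rho_j(f).
\end{equation}

Fix $i\ne j$ and let $f'$ attain $\rho_j(f)$. Let $\tilde T_i$ clip each $i$-line using the distribution carried by the parallel line in which row $j$ is set to one fixed category. This distribution does not depend on row $j$, so $\tilde T_if'$ is flat in row $j$, as in Proposition~\ref{pr:flat}. On each line (\ref{eq:compare}) applies with $\gamma=\theta_{ij}$. Using (\ref{eq:rho}),
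\begin{align*}
\rho_j(T_if)&\le\|T_if-T_if'\|+\|T_if'-\tilde T_if'\|\\
&\le\rho_j(f)+\theta_{ij}\,\rho_i(f')\\
&\le\rho_j(f)+\theta_{ij}\big(\rho_i(f)+\rho_j(f)\big).
\end{align*}

Let $\Phi=\sum_j\rho_j$, and choose $i$ to maximise $\rho_i(f)$. Since $\rho_i(T_if)=0$,
$$\Phi(T_if)\le\Phi(f)-(1-2\theta)\rho_i(f),\qquad\|T_if-f\|\le2\rho_i(f).$$
Repeat this step indefinitely. The successive maxima sum to at most $\Phi(f)/(1-2\theta)$. Hence the iterates converge to a function $g$ with $\rho_j(g)=0$ for every $j$. This $g$ is flat, $\Ex g=\Ex f$, and
$$\|g-f\|\le\frac{2\Phi(f)}{1-2\theta}\le\frac2{1-2\theta}\sum_j\|T_jf-f\|.$$
We use this in place of Proposition~\ref{pr:flat} in the proof of Theorem~\ref{th:main}.
\end{proof}

\subsection{Unknown distribution}

So far the repair has used exact knowledge of $\mu$. For an $(\e,\delta)$-private mechanism rough knowledge is enough, and on categorical data it can be obtained privately from the database.

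\begin{theorem}[Unknown distribution]\label{th:unknown}
Let $p$ be $(\e,\delta)$-private.
\begin{enumerate}
\item[(a)] Let $\mu$ be a product distribution and $\kappa\ge0$. Let $\mathcal N$ be the set of distributions $w\mu$ whose density satisfies $w(\md)\le e^\kappa w(\md')$ for all $\md\sim\md'$. There is one $4(\e+\kappa)$-private mechanism $p'$ with $\dist_\nu(p,p')\le2n\delta$ for every $\nu\in\mathcal N$.
\item[(b)] Let $0<\kappa\le1$. There is one $(4\e+9\kappa)$-private mechanism $p'$ such that, for every distribution $\pi$ on $D$,
$$\dist_{\pi^n}(p,p')\le2n\delta+4\sum_{a\in D}e^{-\kappa^2n\pi(a)/192}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $\nu=w\mu\in\mathcal N$, noting that $w>0$, and put $f_y=wp_y$. For $\md\sim\md'$,
$$\sum_y\big(f_y(\md)-e^{\e+\kappa}f_y(\md')\big)_+\le w(\md)\sum_y\big(p_y(\md)-e^\e p_y(\md')\big)_+\le w(\md)\delta.$$
Apply (\ref{eq:cost}) and Proposition~\ref{pr:flat} under $\mu$, with $\e+\kappa$ in place of $\e$ and $\lambda=e^{2(\e+\kappa)}$. This gives flat functions $g_y$ with $\sum_y\|g_y-wp_y\|\le2n\delta$. Normalising them gives a $4(\e+\kappa)$-private mechanism $p'$. It is also the normalisation of the functions $g_y/w$, so (\ref{eq:norm}) yields
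$$\dist_\nu(p,p')\le\sum_y\Ex_\nu|g_y/w-p_y|\le2n\delta.$$
Both $\mathcal N$ and the set of $4(\e+\kappa)$-private mechanisms are compact and convex. The function $\dist_\nu(p,p')$ is continuous, linear in $\nu$ and convex in $p'$. By the minimax theorem, one $p'$ serves for all $\nu$.

(b) Let $N_a$ be the number of rows equal to $a$. Put $H_a=N_a+\xi_a$, where the $\xi_a$ are independent integers with $\Prob(\xi_a=k)\propto e^{-\kappa|k|/2}$. The vector $H$ is $\kappa$-private. Let $\pi_H$ be the distribution on $D$ proportional to $\max\{H_a,1\}$. Let $p^H$ be the mechanism given by (a) for $\mu=\pi_H^n$ and parameter $2\kappa$. The mechanism $p'$ draws $H$ and then runs $p^H$ on the same database. Its privacy level is $\kappa+4(\e+2\kappa)$.

We may assume that $\pi$ is positive, since the bound is trivial otherwise. Call $H$ \emph{good} if $|H_a-n\pi(a)|\le\kappa n\pi(a)/4$ for all $a$. The Chernoff bound and the geometric tail give
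\begin{align*}
\Prob\big(|N_a-n\pi(a)|>\kappa n\pi(a)/8\big)&\le2e^{-\kappa^2n\pi(a)/192},\\
\Prob\big(|\xi_a|>\kappa n\pi(a)/8\big)&\le2e^{-\kappa^2n\pi(a)/16}.
\end{align*}
So the second term of the stated bound covers the event that $H$ is not good.

If $H$ is good, any two values of $\pi/\pi_H$ have ratio at most $\frac{1+\kappa/4}{1-\kappa/4}\le e^\kappa$. Given $H$, the density of $\md$ with respect to $\pi_H^n$ is proportional to
$$\Prob(H\mid\md)\prod_i\frac{\pi(d_i)}{\pi_H(d_i)},$$
which changes by a ratio of at most $e^{2\kappa}$ between neighbours. By (a), the conditional expectation of $\TV(p(\cdot\mid\md),p^H(\cdot\mid\md))$ is at most $2n\delta$. The result follows from the convexity of total variation.
\end{proof}

\textbf{Remark:} For $0<\e\le1$, taking $\kappa=\e/9$ in (b) gives a $5\e$-private mechanism. Its error is at most $2n\delta+\beta$ once the expected count of every category exceeds a constant times $\e^{-2}\ln(|D|/\beta)$.

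\section{Sufficient checks and other consequences}\label{sc:checks}

In this section $\mu$ is a product distribution.

\subsection{Random checks}

Suppose that we can draw from $\mu$ and make two kinds of query to a mechanism: draw a response at a chosen database, or evaluate $p(y\mid\md)$ at a chosen $y$ and $\md$.

\begin{definition}[Random check]
Draw $\md$ from $\mu$, a row $i$ uniformly, the database $\md^{(i)}$, and a response $y$ from $p(\cdot\mid\md)$. The check \emph{passes} if $p(y\mid\md)\le e^\e p(y\mid\md^{(i)})$.
\end{definition}

A check uses three queries, and an $\e$-private mechanism always passes it.

\begin{theorem}[Sufficient checks]\label{th:test}
Let $0<\alpha,\beta<1$. If $\dist_\mu(p,4\e)>\alpha$, then $p$ passes $\lceil(2n/\alpha)\ln(1/\beta)\rceil$ independent checks with probability at most $\beta$. If $\dist_\mu(p,2\e)>\alpha$, the same holds for $|D|=2$, and for general $D$ it holds with $\lceil(2n/\alpha)^2\ln(1/\beta)\rceil$ checks.
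\end{theorem}

\begin{proof}
A check fails exactly when $y\in S_{\md,\md^{(i)}}$, which has probability
$$\frac1n\sum_i\Ex\,p(S_{\md,\md^{(i)}}\mid\md)\ge\frac\Delta n.$$
So $k$ checks all pass with probability at most $e^{-k\Delta/n}$. In the first two cases Theorem~\ref{th:main} gives $\Delta/n>\alpha/(2n)$. In the last it gives $\alpha<2\sum_i\sqrt{\delta_i}\le2\sqrt{n\Delta}$, that is, $\Delta/n>(\alpha/2n)^2$.
\end{proof}

\begin{example}[Categorical data II]
A survey records one of five answers for each of $1000$ people. There are more than $10^{700}$ neighbouring pairs, so even one sufficient set per pair is out of reach. With $\alpha=\beta=0.01$, the first test of Theorem~\ref{th:test} uses fewer than $10^6$ checks. The number would be the same for any alphabet and any output set.
\end{example}

\textbf{Discussion:} The test certifies closeness to a private mechanism. It does not certify privacy of the tested mechanism at every database. No test with so few queries could, since a mechanism may misbehave at a single database.

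\subsection{Packing and max-information}

Many lower bounds for pure privacy compare a database with a centre $k$ rows away \cite{HT10}. For approximate privacy the usual comparison incurs an error $\delta\sum_{j<k}e^{j\e}$, which makes it useless beyond $k\approx\e^{-1}\ln(1/\delta)$. When the database has independent rows, this restriction disappears, however the centre is chosen.

\begin{corollary}[Packing]
Let $p$ be $(\e,\delta)$-private, and let $A_\md\subseteq E$ be the set of acceptable responses at $\md$. Let $(\md,\mz)$ be any random pair of databases such that $\md$ has distribution $\mu$ and $\h(\md,\mz)\le k$. If $\Prob(y\in A_\md\mid\mz)\le\beta$ almost surely for each $y\in E$, then
$$\Ex\,p(A_\md\mid\md)\le e^{4k\e}\beta+2n\delta.$$
\end{corollary}

\begin{proof}
The $4\e$-private mechanism $p'$ of Theorem~\ref{th:main} satisfies
$$\Ex\,p'(A_\md\mid\md)\le e^{4k\e}\,\Ex\sum_yp'(y\mid\mz)\,\Prob(y\in A_\md\mid\mz)\le e^{4k\e}\beta.$$
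Replacing $p'$ by $p$ changes the left-hand side by at most $2n\delta$.
\end{proof}

Our second consequence bounds the approximate max-information \cite{DFHPRR15}, which measures how far choosing an analysis on the basis of the response can bias that analysis.

\begin{corollary}[Max-information]
Let $p$ be $(\e,\delta)$-private with $\e>0$. Let $\md$ and $\md^*$ be independent with distribution $\mu$, and let $Y$ be the response at $\md$. For $0<\beta<1$ put $t=2n\e^2+\e\sqrt{2n\ln(1/\beta)}$. Then, for every $O\subseteq D^n\times E$,
$$\Prob\big((\md,Y)\in O\big)\le e^t\,\Prob\big((\md^*,Y)\in O\big)+\beta+n\delta.$$
\end{corollary}

\begin{proof}
Take the functions $g_y$ from the proof of Theorem~\ref{th:main}, with $\lambda=e^{2\e}$, and let $q_y=\Ex g_y=\Prob(Y=y)$. Then $G(\md,y)=\mu(\md)g_y(\md)$ is a distribution. By (\ref{eq:g}), it is within $n\delta$ of that of $(\md,Y)$ in total variation.

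If $q_y=0$ then $g_y=0$. Otherwise let $L_y=\ln(g_y/q_y)$. This function changes by at most $2\e$ between neighbours, and $\Ex_\mu L_y\le0$ by Jensen's inequality. The bounded differences inequality \cite{McD89} gives $\Ex_\mu e^{sL_y}\le e^{s^2\sigma^2/2}$ for $s\ge0$, where $\sigma^2=n\e^2$. With $s=t/\sigma^2\ge2$,
$$\Ex_\mu\big[e^{L_y}\mathbf 1\{L_y>t\}\big]\le e^{-(s-1)t+s^2\sigma^2/2}=e^{-t(t-2\sigma^2)/(2\sigma^2)}\le\beta.$$
So the pairs with $L_y(\md)>t$ have $G$-probability at most $\beta$. All other pairs satisfy $G(\md,y)\le e^t\mu(\md)q_y$.
\end{proof}

\textbf{Remark:} The bound of \cite{RRST16} has an error term of order $n\sqrt{\delta/\e}$ in place of $n\delta$.

\section{Optimality}\label{sc:opt}

\subsection{The factor of two}

An exponential mechanism with constant $C_\md$ avoids the factor of two in the analysis of \cite{MT07}. One might hope that the factor could also be avoided, after a small change, when $C_\md$ is nearly constant on nearly all databases. We show that it cannot.

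\begin{theorem}[Factor of two]\label{th:two}
Let $\e>0$ and $0<K<2$. There are $\alpha,b>0$ with the following property. For every sufficiently large $n$ there are an alphabet $D$, depending on $n$, and a mechanism $p$ such that, for uniform $\mu$,
$$\max_i\delta_i\le e^{-bn}\qquad\text{and}\qquad\dist_\mu(p,K\e)\ge\alpha.$$
\end{theorem}

\begin{proof}
Choose $\eta$ with $K\e/2<\eta<\e$, and then an integer $q\ge2$ so large that
\begin{equation}\label{eq:gap}
\left(\frac{e^\eta}{q-1+e^\eta}\right)^2>\frac{e^{K\e}}{q^2}.
\end{equation}
Let $D=\mathbb Z_q^n$, so that a database is an $n\times n$ matrix $(d_{ji})$ with rows indexed by $j$. Let $E=\{1,\dots,n\}$, and define
$$u(\md,i)=\mathbf 1\{d_{ii}=0\}+\mathbf 1\Big\{\sum_{j\ne i}d_{ji}=0\Big\},\qquad p(i\mid\md)=C_\md^{-1}e^{\eta u(\md,i)},$$
where $C_\md=\sum_ie^{\eta u(\md,i)}$. A change in one row affects at most one of the two indicators.

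Under $\mu$, the variables $u(\md,i)$ depend on different columns. They are independent and binomial with parameters $2$ and $1/q$, so $e^{\eta u(\md,i)}$ has mean $B=(q-1+e^\eta)^2/q^2$. By Hoeffding's inequality,
$$\big|\ln\big(C_\md/(nB)\big)\big|\le(\e-\eta)/2$$
except with probability exponentially small in $n$. If this holds at both $\md$ and $\md^{(j)}$, every likelihood ratio between them is at most $e^\e$. This gives the bound on $\delta_j$. Moreover, by the law of large numbers, the response $Y$ satisfies
\begin{equation}\label{eq:top}
\Prob\big(u(\md,Y)=2\big)\to\frac{e^{2\eta}}{q^2B}=\left(\frac{e^\eta}{q-1+e^\eta}\right)^2.
\end{equation}

Now let $p'$ be $K\e$-private, with response $Y'$. Let $\mz$ be uniform among the matrices in which the off-diagonal entries of every column sum to zero. Form $\mz_i$ by replacing row $i$ of $\mz$ with an independent row, uniform subject to its $i$th entry being zero. Each column other than the $i$th has had one off-diagonal entry redrawn, so it is now uniform. Column $i$ is uniform subject to both indicators being $1$, and the columns are independent. Thus $\mz_i$ is uniform on $\{\md\mid u(\md,i)=2\}$, a set of measure $q^{-2}$. Since $\h(\mz_i,\mz)\le1$,
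$$\Prob\big(u(\md,Y')=2\big)=\frac1{q^2}\sum_i\Ex\,p'(i\mid\mz_i)\le\frac{e^{K\e}}{q^2}\sum_i\Ex\,p'(i\mid\mz)=\frac{e^{K\e}}{q^2}.$$
By (\ref{eq:top}), for large $n$ the distance from $p$ to $p'$ is at least half the gap in (\ref{eq:gap}).
\end{proof}

\subsection{The number of checks}

We next show that no other use of the queries, even an adaptive one, improves on the order $n/\alpha$. We use the communication method of Blais, Brody and Matulef \cite{BBM12}, which was applied to Lipschitz functions in \cite{JR13}. We need the following result \cite{BJKS04}. Suppose that a fixed number $t\ge2$ of players hold subsets of a set of size $N$, which are either pairwise disjoint or all contain a common element. Deciding which, with error probability at most $1/3$, requires $\Omega(N)$ bits of broadcast communication, even with shared randomness.

\begin{theorem}[Necessary checks]\label{th:lower}
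Fix $\e>0$ and $K\ge1$. Let $D=\{0,1\}$, let $\mu$ be uniform, and let $0<\alpha\le\frac12(1+e^{K\e})^{-1}$. Suppose that a test accepts every $\e$-private mechanism, and rejects every $p$ with $\dist_\mu(p,K\e)>\alpha$, each with probability at least $2/3$. Then it makes $\Omega(n/\alpha)$ queries in the worst case, where the constant depends only on $\e$ and $K$.
\end{theorem}

\begin{proof}
Put $b=(1+e^{K\e})^{-1}$ and $M=\lfloor b/(2\alpha)\rfloor\ge1$. For odd $t$, let $\eta$ be the probability that a binomial variable with parameters $t$ and $(1+e^\e)^{-1}$ exceeds $t/2$. Fix an odd $t\ge3$ for which $\eta<b/2$.

Given subsets $S_1,\dots,S_t$ of $\{1,\dots,M\}\times\{1,\dots,n\}$, let $\chi_{lj}(\md)$ be the parity of the rows $i$ with $(l,i)\in S_j$. The mechanism $p$ chooses $l$ uniformly. It outputs $l$ together with the bits $\chi_{l1}(\md),\dots,\chi_{lt}(\md)$, each flipped independently with probability $(1+e^\e)^{-1}$. A query of either kind involves one $\md$ and one $l$. With shared randomness, the players can answer it by broadcasting one parity each.

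If the sets are pairwise disjoint, a row affects at most one parity for each $l$, so $p$ is $\e$-private.

Suppose instead that $(l,i)$ lies in every set. Let $A$ be the event that the output has label $l$ and a majority of its bits agree with the true parities. Let $A'$ be the event that it has label $l$ and a majority disagree. Under $p$, their probabilities are $(1-\eta)/M$ and $\eta/M$. Flipping row $i$ preserves $\mu$ and exchanges the two events, so every $K\e$-private $p'$ has $\Prob(A)\le e^{K\e}\Prob(A')$. Writing $\rho=\dist_\mu(p,p')$, we get
$$\frac{1-\eta}M-\rho\le e^{K\e}\Big(\frac\eta M+\rho\Big),\qquad\text{so}\qquad\rho\ge\frac{b-\eta}M>\alpha.$$
A test with $k$ queries therefore solves the communication problem with $tk$ bits. Hence $k=\Omega(Mn)=\Omega(n/\alpha)$.
\end{proof}

\subsection{The error term and the distribution}

We finish with two examples. The first shows that the order $n\delta$ in Theorem~\ref{th:main} cannot be improved, whatever privacy level is allowed.

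\begin{example}[Categorical data III]
Let $p$ be the sanitisation of Example~\ref{eg:rr} and let $\mu$ be uniform. Each row is left unchanged with probability at least $\delta$, so some row is correct with probability at least $1-(1-\delta)^n$. An $\e'$-private sanitisation reports row $i$ correctly with probability at most $e^{\e'}/(m+1)$, as we see by comparing $\md$ with $\md^{(i)}$. Hence
$$\dist_\mu(p,\e')\ge1-(1-\delta)^n-\frac{ne^{\e'}}{m+1}.$$
For small $n\delta$ and large $m$, this is approximately $n\delta$.
\end{example}

The second is a standard packing construction. It shows that Theorem~\ref{th:main} cannot hold for arbitrary distributions, and so cannot hold at every database separately.

\begin{example}[Strongly dependent rows]
By the Gilbert--Varshamov bound there is a code $W\subseteq\{0,1\}^n$ with minimum distance at least $n/4$ and $|W|\ge e^{n/8}$. Let $k=\lfloor n/8\rfloor-1$, with $n$ large. If $\h(\md,\mz)\le k$ for a codeword $\mz$, output $\mz$ with probability $1/(1+e^{\e(\h(\md,\mz)-k/2)})$. In all other cases output a blank.

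Inside a ball of radius $k$, both probabilities change by a ratio of at most $e^\e$ between neighbours. No two balls are adjacent, and on the boundary of a ball the codeword has probability at most $e^{-\e k/2}$. So the mechanism is $(\e,e^{-\e k/2})$-private.

For fixed $\e>0$, it returns a codeword input with probability tending to $1$. Comparison with any fixed database shows that an $\e'$-private mechanism returns a uniformly random codeword input with probability at most $e^{\e'n}/|W|$. Under the uniform distribution on $W$, the distance to $\e'$-privacy therefore tends to $1$ for every $\e'<1/8$, however small $\e$ is.
\end{example}

\section{Conclusion}\label{sc:conc}

On databases with independent or weakly dependent rows, a mechanism whose average violation $\delta$ is much smaller than $1/n$ is close to a purely private mechanism, at the cost of a constant factor in $\e$. For product distributions, $O(n/\alpha)$ random checks test this closeness, whatever the number of categories or outputs. For general alphabets, two is the best possible factor under the averaged hypothesis.

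Three questions remain open. We do not know whether the factor two is needed for a fixed alphabet, or for mechanisms that are $(\e,\delta)$-private at every pair. We do not know whether level $2\e$ can be reached with error $O(n\delta)$ on all alphabets. Finally, the repair uses the whole table of probabilities, and it would be useful to know when it can be carried out efficiently.

\end{document}
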